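# Nearest neighbor tail-index estimators under uniform Potter bounds: asymptotic normality without continuity in the covariate

Claude

*Autonomous unpublished manuscript*

**Abstract** − The nearest neighbor estimators of the conditional tail index due to Gardes and Girard average $k$ rescaled log-spacings with log-gamma weights of shape $a\ge1$. Their limit theorem requires the oscillation $\omega_n$ of the log-quantile function over the neighborhood to be $o(k^{-2})$. We assume instead that the independent observations obey two-sided Potter bounds with common constants, and impose no relation between their distributions. A Gaussian limit holds for all such arrays if and only if $a>2$. The centering is an explicit functional of the pooled tail. The threshold is $a>3/2$ when the bounds hold without slack, and $a>1$ when the pooled tail is moreover asymptotically Pareto. We prove a finite-sample Wasserstein bound. Without slack and for $a>3/2$, it is optimal for our normalization up to a logarithmic factor. In the original model, with a deterministic centering and $1\le a\le2$, the condition $k^2\omega_n\to0$ is replaced by $k^{1-a/2}\omega_n\to0$, which is sharp.

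**Keywords** − Conditional tail index, nearest neighbor estimator, heterogeneous data, normal approximation.

**AMS Subject classifications** − 62G32, 62G30, 60F05.

## 1 Introduction

Local estimators of a conditional tail index pool the responses observed near a point $t$ and apply an extreme-value method to the $k$ largest ones. Gardes and Girard [9, 10] studied weighted sums of log-spacings of this kind. Theorem 1 of [10] gives a Gaussian limit under a second-order condition and the assumption $k^2\omega_n\to0$, where $\omega_n$ measures the differences between the neighbors' log-quantile functions. Later work on local estimators [5, 11, 16] has milder requirements, typically an oscillation of order $o(k^{-1/2})$. The neighbors must still be asymptotically identically distributed in the tail.

Stronger heterogeneity has been considered for the Hill estimator. Proportional tails are treated in [7] and slowly changing indices in [13]. The closest results are those of Einmahl and He [8] and of Daouia, Hachem and Stupfler [4]. They allow very different distributions, provided that the average distribution has a sufficiently regular power tail. The estimator then targets this average, and its variance can be smaller than in the i.i.d. case. In another direction, Csörgő and Viharos [3, 17] discovered that least-squares estimators, unlike the Hill estimator, can be centered so as to be asymptotically normal for every i.i.d. regularly varying sample. We also refer to [2] for kernel estimators, to [15] for L-statistics with smooth weights, and to [1] for error bounds for i.i.d. L-statistics.

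We show that suitable weights remove the need for any comparison between neighbors, and for regular variation of their average. Our assumption is a pair of Potter bounds on each quantile function. Under it, we bound the error of the normal approximation uniformly in the design and in the number of neighbors. We also determine exactly which log-gamma weights give a Gaussian limit throughout the class. Normality is not automatic: it can fail for exact Pareto variables with a common index and unequal scales. These results concern fluctuations around an explicit deterministic value. Identifying this value with the tail index at $t$ needs a bias condition, which we give separately.

Section 2 recalls the estimators and Section 3 contains the main results. The consequences for the choice of weights are drawn in Section 4. Two conditional models are treated in Section 5, and all proofs are in Section 6.

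## 2 Nearest neighbor estimators

Let $(Y_1,x_1),\dots,(Y_n,x_n)$ be independent, with $Y_i>0$ and non-random design points in a metric space. The design may depend on $n$. Write $q(\alpha,x)$ for the conditional quantile of order $1-\alpha$. Fix a point $t$ and integers $1<k<m\le n$. Let $x_1^*,\dots,x_m^*$ be the $m$ design points nearest to $t$. The logarithms of the associated responses are denoted by $X_1,\dots,X_m$, and their ordered values by $X_{(1)}\ge\dots\ge X_{(m)}$. For $a\ge1$ and $0<\lambda\le1$, the estimator of [10] is

$$\hat\gamma_n=\sum_{i=1}^k w_i\,i\,(X_{(i)}-X_{(i+1)}),\qquad w_i=\frac{p(i/k)}{\sum_{l=1}^kp(l/k)},\qquad p(s)=\frac{\lambda^{-a}}{\Gamma(a)}s^{1/\lambda-1}(-\log s)^{a-1},$$

with $p(1)$ defined by continuity. The following assumptions are taken from [10].

**(A.1)** $q(\alpha,t)=c(t)\exp\int_1^{1/\alpha}\{\gamma(t)+\Delta(u,t)\}\,du/u$, where $\gamma(t)>0$ and $\Delta(u,t)\to0$ as $u\to\infty$.

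**(A.2)** $\Delta(\cdot,t)$ is regularly varying with index $\rho(t)<0$.

**(B)** $k\to\infty$ and $m/k\to\infty$.

For a fixed $\delta>0$, let $\omega_n$ be the supremum of $|\log q(\alpha,x)-\log q(\alpha,x')|$ over $m^{-1-\delta}<\alpha<1-m^{-1-\delta}$ and $x,x'\in\{t,x_1^*,\dots,x_m^*\}$. Suppose in addition that $|\Delta(\cdot,t)|$ is ultimately decreasing, that $k^{1/2}\Delta(m/k,t)$ has a finite limit, and that $k^2\omega_n\to0$. Then Theorem 1 of [10] states that

$$k^{1/2}\{\hat\gamma_n-\gamma(t)-\Delta(m/k,t)\,\mathcal{AB}\}\xrightarrow{d}\mathcal N(0,\gamma^2(t)\mathcal{AV}),\tag{1}$$

where $\mathcal{AB}=(1-\lambda\rho(t))^{-a}$ and $\mathcal{AV}=\int_0^1p^2(s)\,ds$.

We work with an integral form of the estimator. Set $\Phi(i)=iw_i$ for $1\le i\le k$, and $\Phi(i)=0$ for the other non-negative integers. Extend $\Phi$ by linear interpolation and let $\Phi'$ be its right derivative. With $N(y)=\#\{j:X_j>y\}$, we have

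$$\hat\gamma_n=\int_{\mathbb R}\Phi(N(y))\,dy.\tag{2}$$

## 3 Asymptotic results

Let $Q_j(\alpha)=\log q(\alpha,x_j^*)$. The constants $0<\gamma_-\le\gamma_+$ and $\bar\varepsilon\ge0$ below are fixed. The *slack* $\varepsilon\in[0,\bar\varepsilon]$ may depend on $n$.

**(P)** For all $j\le m$ and all $0<\beta<\alpha<1$,
$$\gamma_-\log\frac\alpha\beta-\varepsilon\ \le\ Q_j(\beta)-Q_j(\alpha)\ \le\ \gamma_+\log\frac{\alpha(1-\beta)}{\beta(1-\alpha)}+\varepsilon.$$

This condition is unchanged if each response is multiplied by an arbitrary positive constant. For $\varepsilon=0$, it means that $Q_j$ is locally absolutely continuous and that the *local index* $g_j(\alpha)=-\alpha Q_j'(\alpha)$ satisfies $\gamma_-\le g_j(\alpha)\le\gamma_+/(1-\alpha)$ almost everywhere. Pareto, Fréchet and Burr distributions have this property, with arbitrary scales and with shape parameters in compact sets. A positive slack allows atoms and gaps, such as those created by rounding $\log Y$ to a grid. Regular variation is not required.

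Put $S_j(y)=\mathbb P(X_j>y)$ and $G_j=1-S_j$. The mean and the variance of $N(y)$ are
$$\nu(y)=\sum_{j=1}^mS_j(y),\qquad v(y)=\sum_{j=1}^mS_j(y)G_j(y).$$
Let $y_k=\inf\{y:\nu(y)\le k\}$. Define $\pi_j$ as the convex combination of $S_j(y_k)$ and $S_j(y_k-)$, with coefficients independent of $j$, for which $\sum_j\pi_j=k$. Set
$$v_*=\sum_{j=1}^m\pi_j(1-\pi_j),\qquad \tau=1+v_*^{1/2}\in[1,1+k^{1/2}].$$
For $a>1$, the centering and the variance are

$$\mu_n=\int_{\mathbb R}\Phi(\nu(y))\,dy,\qquad\sigma_n^2=\sum_{j=1}^m\operatorname{Var}h(X_j),\qquad h(x)=\int_{-\infty}^x\Phi'(\nu(y))\,\mathbb I\{\nu(y)<k-\tau\}\,dy.$$

Thus $\mu_n$ is obtained from (2) by replacing the counts with their expectations. Let $b=\min(a,3)$. Let $L_k=(\log k)^{\max(1,a-1)}$ if $\lambda=1$ or $a=2$, and $L_k=1$ otherwise. Finally, $d_W(U)$ denotes the supremum of $|\mathbb Ef(U)-\mathbb Ef(\zeta)|$ over 1-Lipschitz functions $f$, where $\zeta$ is standard Gaussian.

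**Theorem 1.** *Suppose $a>1$ and **(P)** holds. There are positive constants $k_0,c,C$, depending only on $a,\lambda,\gamma_-,\gamma_+,\bar\varepsilon$, such that for all $m>k\ge k_0$ one has $\sigma_n^2\ge c/k$ and*

$$d_W\Big(\frac{\hat\gamma_n-\mu_n}{\sigma_n}\Big)\le C\big\{L_kk^{-1/2}+k^{3/2-b}\tau^{b-2}(1+\varepsilon\tau)\big\}.\tag{3}$$

*In particular, whatever the value of $\tau$,*

$$d_W\Big(\frac{\hat\gamma_n-\mu_n}{\sigma_n}\Big)\le C\big\{L_kk^{-1/2}+k^{3/2-a}+\varepsilon k^{1-a/2}\big\}.\tag{4}$$

For $a>2$, asymptotic normality therefore follows from **(P)** and $k\to\infty$ alone. Even $m/k\to\infty$ is not needed. To recover the variance in (1), we ask that the pooled tail be asymptotically Pareto.

**(R)** For every $z\in\mathbb R$, $\nu(y_k+z)/k\to e^{-z/\gamma(t)}$, where $\gamma(t)>0$. Moreover, $\nu(y_k+z)\le C_0ke^{-z/C_0}$ for all $z\ge0$ and some fixed $C_0$.

No rate is imposed in **(R)**. Its second part follows from **(P)** when $\max_j\pi_j\le1/2$, by (7) below.

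**Theorem 2.** *Suppose $a>1$, **(P)** and **(R)** hold, $k\to\infty$ and $k^{1-a/2}\varepsilon\to0$. Then $\mu_n\to\gamma(t)$,*
$$(\hat\gamma_n-\mu_n)/\sigma_n\xrightarrow{d}\mathcal N(0,1)\qquad\text{and}\qquad\limsup k\sigma_n^2\le\gamma^2(t)\mathcal{AV}.$$
*If also $\max_j\pi_j\to0$, then $k\sigma_n^2\to\gamma^2(t)\mathcal{AV}$.*

Under these assumptions, the usual standard error $\hat\gamma_n(\mathcal{AV}/k)^{1/2}$ gives asymptotically conservative intervals for $\mu_n$. This parallels the variance reduction found in [8] for the Hill estimator. When $\max_j\pi_j\to0$, the conclusion (1) holds if and only if its centering differs from $\mu_n$ by $o(k^{-1/2})$.

The next result shows that the restrictions on $a$ and $\varepsilon$ cannot be relaxed, even by changing the normalization.

**Theorem 3.** *Suppose **(B)** holds. In each of the following cases, there are distributions for the neighbors, all with tail index one and satisfying **(P)** with $\gamma_-=1$ and $\gamma_+=2$, such that $(\hat\gamma_n-u_n)/s_n$ does not converge to $\mathcal N(0,1)$ for any deterministic $u_n\in\mathbb R$ and $s_n>0$.*

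*(i) $1\le a\le3/2$ and $\varepsilon=0$. The distributions are exactly Pareto.*

*(ii) $1\le a\le2$ and $\varepsilon=\theta k^{a/2-1}$, for any fixed $\theta>0$. Here $q(\alpha,t)=1/\alpha$ and $\omega_n=\varepsilon$. Condition **(R)** holds if $a<2$.*

*(iii) $a=1$, $\varepsilon=0$, and **(R)** holds.*

For $\varepsilon=0$ and $a>3/2$, the bound (4) is also optimal up to the factor $L_k$.

**Proposition 1.** *There is $c>0$, depending on $a$ and $\lambda$, such that the following holds for large $k$.*

*(i) For i.i.d. Pareto neighbors, $d_W((\hat\gamma_n-u)/s)\ge ck^{-1/2}$ for all $u\in\mathbb R$ and $s>0$.*

*(ii) If $3/2<a<2$, there are $m=k+1$ Pareto neighbors with index one for which $d_W((\hat\gamma_n-\mu_n)/\sigma_n)\ge ck^{3/2-a}$.*

## 4 Choice of log-gamma parameters

### 4.1 Nearest neighbor Hill estimator

This estimator corresponds to $a=\lambda=1$ and falls under all three cases of Theorem 3. Positive results such as [4, 8] use further regularity of the pooled tail. Case (iii) shows that **(P)** and **(R)** cannot replace it.

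### 4.2 Nearest neighbor Zipf estimator

For $a=2$ and $\lambda=1$, the error in (4) is $O(k^{-1/2}\log k+\varepsilon)$. Under **(P)** with $\varepsilon\to0$, the asymptotic normality found in [3] for i.i.d. data thus extends to arbitrarily heterogeneous neighbors. A fixed positive slack can destroy it.

### 4.3 Discussion

Theorems 1–3 give three thresholds, none of which depends on $\lambda$.

| Class of arrays | Gaussian limit throughout the class if and only if |
|---|---|
| **(P)** | $a>2$ |
| **(P)** with $\varepsilon=0$ | $a>3/2$ |
| **(P)** with $\varepsilon=0$, and **(R)** | $a>1$ |

The third estimator of [10] has $a\approx2.19$ and $\lambda\approx0.74$. These values were chosen there to balance bias and variance. Among the three estimators of [10], it is the only one that passes all three thresholds. For $\varepsilon=0$, it attains the optimal rate $k^{-1/2}$.

## 5 Application to two conditional models

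We first return to the setting of [10], where **(P)** is not assumed.

**Corollary 1.** *Let $a\ge1$. Suppose **(A.1)** and **(B)** hold, $\omega_n\to0$ and $k^{1-a/2}\omega_n\to0$. There is a deterministic sequence*
$$\mu_n^*=\gamma(t)+\int_0^1p(s)\,\Delta\Big(\frac m{ks},t\Big)ds+O\big(\omega_n+k^{-1}\log^ak\big)$$
*such that $k^{1/2}(\hat\gamma_n-\mu_n^*)\xrightarrow{d}\mathcal N(0,\gamma^2(t)\mathcal{AV})$.*

By Theorem 3(ii), the exponent $1-a/2$ is sharp for $1\le a\le2$. Under **(A.2)**, dominated convergence shows that the integral equals $\Delta(m/k,t)(\mathcal{AB}+o(1))$. Hence (1) follows when $k^{1/2}\Delta(m/k,t)$ is bounded and $k^{1/2}\omega_n\to0$, so Corollary 1 contains Theorem 1 of [10]. This last consequence and the case $a=1$ can be obtained by the usual comparison with an i.i.d. sample, in the spirit of [11, 16]. The new range is $a>1$ with $k^{1/2}\omega_n\not\to0$.

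The second application allows centering at $\gamma(t)$ even though $\omega_n$ need not tend to zero.

**Corollary 2.** *Suppose $a>1$, **(P)** holds with $\varepsilon=0$, $k\to\infty$, $\bar\pi=\max_j\pi_j\to0$ and*
$$\Omega_n=\max_{j\le m}\ \operatorname*{ess\,sup}_{\alpha\le\bar\pi^{1/2}}|g_j(\alpha)-\gamma(t)|\to0.$$
*Then $k^{1/2}(\hat\gamma_n-\mu_n)\xrightarrow{d}\mathcal N(0,\gamma^2(t)\mathcal{AV})$ and $|\mu_n-\gamma(t)|\le\Omega_n+O(k^{-1}\log^ak)$.*

For example, let $q(\alpha,x)=c(x)\alpha^{-\gamma(x)}$, where $\gamma$ is Hölder continuous with exponent $s$. Let $c$ be bounded away from zero and infinity, but possibly nowhere continuous. Denote by $r_n$ the radius of the neighborhood. Under **(B)** and $r_n\to0$, we have $y_k\to\infty$ and so $\bar\pi\to0$. The condition $k^{1/2}r_n^s\to0$ then gives a Gaussian limit centered at $\gamma(t)$. In comparison, $\omega_n$ can be of order $r_n^s\log m$ even when $c$ is constant.

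## 6 Proofs

The lemmas are stated in paragraph 6.1, used in paragraph 6.2 and proved in paragraph 6.3. The letters $c,C$ denote positive constants that depend only on the fixed parameters, and $k$ is assumed to be large. We write $\gamma=\gamma(t)$ and
$$\phi(s)=sp(s),\qquad\theta_k=k\Big/\sum_{l=1}^kp(l/k),$$
so that $\Phi(i)=\theta_k\phi(i/k)$ for $1\le i\le k$. The $V_j$ are independent standard uniform variables, and we may take $X_j=Q_j(V_j)$. The $F_i$ are independent standard exponential variables.

### 6.1 Preliminary results

For fixed $y$, the differences $S_j(y)-\pi_j$ all have the same sign. Since $s\mapsto s(1-s)$ is 1-Lipschitz on $[0,1]$, this gives the second of the inequalities

$$v(y)\le\nu(y),\qquad|v(y)-v_*|\le|\nu(y)-k|.\tag{5}$$

The first lemma lets us integrate over the expected rank $\nu(y)$ instead of $y$. This is what makes our bounds independent of the scales.

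**Lemma 1.** *Under **(P)**, for all $j$ and $y<z$,*
$$S_j(z)\ge e^{-(z-y+\varepsilon)/\gamma_-}S_j(y),\tag{6}$$
$$S_j(z)G_j(y)\le e^{-(z-y-\varepsilon)/\gamma_+}S_j(y)G_j(z).\tag{7}$$
*Moreover, if $J$ is a bounded interval of length $|J|$ and $I=\{y:\nu(y)\in J\}$, then*
$$\int_Iv(y)\,dy\le C|J|+2\varepsilon\sup_Iv.\tag{8}$$

The next two lemmas concern the weights.

**Lemma 2.** *For $a\ge1$, we have $\theta_k\to1$, $\int|\Phi'|\le C$, and $\sum_iw_i^r\sim k^{1-r}\int_0^1p^r$ for $r=2,3$. Furthermore,*
$$k^{1/2}\sum_{i=1}^kw_i(F_i-1)\xrightarrow{d}\mathcal N(0,\mathcal{AV}),\tag{9}$$
$$\int_0^\infty\Big|\frac{\Phi(u)}u-\frac{p(u/k)}k\,\mathbb I\{u<k\}\Big|\,du\le Ck^{-1}\log^ak.\tag{10}$$

Set $(\eta,B_k)=(\frac12\min\{1,1/\lambda-1\},1)$ if $\lambda<1$, and $(\eta,B_k)=(0,L_k/\log k)$ if $\lambda=1$. Define
$$K(u)=\begin{cases}B_kk^{-1-\eta}(1+u)^{\eta-1},&0\le u\le k/2,\\ k^{1-b}(1+|k-u|)^{b-3},&k/2<u\le2k,\\ u^{-2},&u>2k.\end{cases}$$

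**Lemma 3.** *Let $a>1$. Then $\Phi$ vanishes on $[k,\infty)$, and*
$$0\le\Phi(u)\le C\min\{(u/k)^{3/4},\ k^{1-b}(1+|k-u|)^{b-1}\},\tag{11}$$
$$|\Phi'(u)|\le\begin{cases}Ck^{-1}\min\{L_k,(k/(1+u))^{1/4}\},&u\le k/2,\\ Ck^{1-b}(1+|k-u|)^{b-2},&u\ge k/4.\end{cases}\tag{12}$$
*For every real $u\ge0$ and integer $l\ge0$, with $i=\lfloor u\rfloor$,*
$$|\Phi(l)-\Phi(u)-\Phi'(u)(l-u)|\le CK(u)(l-i)(l-i-1).\tag{13}$$

The last lemma controls the Lyapunov ratio.

**Lemma 4.** *Under **(P)**, every $\Lambda$-Lipschitz function $f$ satisfies*
$$\mathbb E|f(X_j)-\mathbb Ef(X_j)|^3\le C\Lambda\operatorname{Var}f(X_j).$$

### 6.2 Proofs of main results

Let $h'(y)=\Phi'(\nu(y))\mathbb I\{\nu(y)<k-\tau\}$ and $\xi_j=h(X_j)-\mathbb Eh(X_j)$. The main step is the following linearization.

**Proposition 2.** *Suppose $a>1$ and **(P)** holds. Then*
$$\mathbb E\Big|\hat\gamma_n-\mu_n-\sum_{j=1}^m\xi_j\Big|+\sup|h'|\le Ce_n,\qquad\text{where } e_n=L_k/k+k^{1-b}\tau^{b-2}(1+\varepsilon\tau).$$

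**Proof of Proposition 2** − The bound on $h'$ follows from (12), since $\tau\le1+k-u\le k$ for $k/2<u<k-\tau$. The function $h'$ vanishes below $y_k$, and $\nu$ is integrable at $+\infty$ by (7). Hence $\sum_j\xi_j=\int h'(N-\nu)\,dy$, and (2) gives
$$\hat\gamma_n-\mu_n-\sum_j\xi_j=\int r(y)\,dy,\qquad r=\Phi(N)-\Phi(\nu)-h'\,(N-\nu).$$
Let $\tilde K$ be the function $K$ with its middle expression replaced by $k^{1-b}(\tau+|k-u|)^{b-3}$. We claim that, for every $y$,

$$\mathbb E|r(y)|\le C\tilde K(\nu(y))\,v(y).\tag{14}$$

With $i=\lfloor\nu\rfloor$, note that

$$\mathbb E(N-i)(N-i-1)=v+(\nu-i)(\nu-i-1)\le v.\tag{15}$$

Three situations are possible.

*a) $|\nu-k|>\tau$.* Then $h'=\Phi'(\nu)$ and $K(\nu)\le C\tilde K(\nu)$, so (14) follows from (13) and (15).

*b) $|\nu-k|\le\tau$ and $v_*\ge16$.* Then $h'=0$ and $\tau\le v_*/2$, so $v\asymp\tau^2$ by (5). As $b-1\le2$, (11) and Jensen's inequality yield
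$$\mathbb E|r|\le Ck^{1-b}\,\mathbb E(\tau+|N-\nu|)^{b-1}\le Ck^{1-b}\tau^{b-1}\le Ck^{1-b}\tau^{b-3}v.$$

*c) $|\nu-k|\le\tau$ and $v_*<16$.* Then $h'=0$ and $\tau<5$. We have $\mathbb E|N-\nu|\le\sum_j\mathbb E|\mathbb I\{X_j>y\}-S_j(y)|=2v$. Together with (12), (13) and (15), this gives $\mathbb E|r|\le Ck^{1-b}v$.

This proves (14). We now integrate it over three regions, using (8) and (5).

On $\{\nu\le k/2\}$, split according to $D\le1+\nu<2D$ with $D=1,2,4,\dots$. The integral of $v$ over each piece is at most $CD$. The contribution is at most
$$CB_kk^{-1-\eta}\sum_{D\le k}D^\eta\le CL_k/k.$$

On $\{\nu>2k\}$, split according to $D<\nu\le2D$ with $D=2k,4k,\dots$. The contribution is at most $C\sum_DD^{-1}\le C/k$.

Consider finally $\{k/2<\nu\le2k\}$. If $b=3$, then $\tilde K=k^{-2}$ and $\int v\le Ck$, so the contribution is at most $C/k$. If $b<3$, split according to $D\le\tau+|k-\nu|<2D$, with $D=\tau,2\tau,\dots$ and $D\le2k$. Each piece corresponds to at most two intervals of values of $\nu$, on which $v\le\tau^2+2D$. The integral of $v$ over it is therefore at most $C(D+\varepsilon\tau^2)$. The contribution is at most
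$$Ck^{1-b}\sum_D\big(D^{b-2}+\varepsilon\tau^2D^{b-3}\big).$$
The sum of the $D^{b-2}$ is $O(\tau^{b-2})$, $O(\log k)$ or $O(k^{b-2})$, according as $b<2$, $b=2$ or $b>2$. The remaining sum is $O(\varepsilon\tau^{b-1})$. The total is thus at most $Ce_n$. ∎

**Proof of Theorem 1** − We first bound the variance from below. For $f\in L^2(0,1)$, let $\bar f(\alpha)=\alpha^{-1}\int_0^\alpha f$. Integrating $(\alpha\bar f^2)'=2f\bar f-\bar f^2$ gives the identity of Efron and Johnstone [6]:
$$\operatorname{Var}f(V_j)=\int_0^1(\bar f-f)^2\,d\alpha.$$
For $f=h\circ Q_j$ and $x=Q_j(\alpha)$, Fubini's theorem gives

$$\bar f(\alpha)-f(\alpha)=\alpha^{-1}\int_x^\infty h'(y)S_j(y)\,dy.\tag{16}$$

The derivative $\phi'$ is continuous and positive on $(0,2s_0)$, where $s_0=\frac12e^{-\lambda(a-1)}$. Put
$$y'=\inf\{y:\nu(y)\le s_0k\},\qquad y''=\inf\{y:\nu(y)\le s_0k/2\}.$$
Then $h'\ge0$ on $[y',\infty)$. By (6), $\nu(y''+1)\ge c\,\nu(y''-)\ge ck$. Hence $ck\le\nu\le s_0k$ on $[y',y''+1]$, and $h'\ge c/k$ on this interval.

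Now let $x=Q_j(\alpha)\in[y',y'']$. Since $S_j(x-)\ge\alpha$, (6) gives $S_j\ge c\alpha$ on $[x,x+1]$. The right-hand side of (16) is therefore at least $c/k$. It follows that
$$\sigma_n^2\ge\frac c{k^2}\sum_j\mathbb P(y'\le X_j\le y'')=\frac c{k^2}\{\nu(y'-)-\nu(y'')\}\ge\frac ck.$$

The mean central limit theorem (see [12]) states that independent centered variables with total variance $\sigma_n^2$ satisfy $d_W(\sum_j\xi_j/\sigma_n)\le C\sigma_n^{-3}\sum_j\mathbb E|\xi_j|^3$, with $C$ an absolute constant. By Lemma 4, this is at most $C\sup|h'|/\sigma_n$. Proposition 2 then yields
$$d_W((\hat\gamma_n-\mu_n)/\sigma_n)\le Ce_n/\sigma_n\le Ck^{1/2}e_n,$$
which is (3). The bound (4) follows from $1\le\tau\le2k^{1/2}$. ∎

**Proof of Theorem 2** − By (6),
$$S_j(y-1)-S_j(y)\le\min\{G_j(y),CS_j(y)\}\le CS_j(y)G_j(y).$$
Summing at $y=y_k$ and using **(R)** gives $v(y_k)\ge ck$. Since $\nu(y_k)\sim k$, (5) shows that $v_*\ge ck$. Thus $\tau\asymp k^{1/2}$, and the right-hand side of (3) is $O(L_kk^{-1/2}+k^{(1-b)/2}+\varepsilon k^{1-b/2})$, which tends to zero.

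For $z>0$, put $\nu_n(z)=\nu(y_k+z)/k$. By (11), **(R)** and dominated convergence,
$$\mu_n=\int_0^\infty\Phi(k\nu_n(z))\,dz\to\int_0^\infty\phi(e^{-z/\gamma})\,dz=\gamma.$$

Let $f_n(z)=kh'(y_k+z)\nu_n(z)^{1/2}$. It converges pointwise to $f(z)=\phi'(e^{-z/\gamma})e^{-z/(2\gamma)}$. We show that the convergence holds in $L^1(0,\infty)$. Fix a small $\vartheta>0$. On $[\vartheta,\infty)$, (12) gives $|f_n|\le C_\vartheta\nu_n^{1/4}$ for large $n$, and **(R)** provides an integrable bound.

On $(0,\vartheta)$, the function $f_n$ is uniformly bounded if $a\ge2$. Suppose $a<2$. For large $n$, we have $k-\nu\le2\vartheta k/\gamma$ on this interval, and therefore $ck\le v\le k$ by (5). By (8), the part of the interval where $D<k-\nu\le2D$ has length at most $C(D/k+\varepsilon)$. On this part, $|f_n|\le C(D/k)^{a-2}$. Summing over $D=\tau,2\tau,\dots$ with $D\le2\vartheta k/\gamma$ gives
$$\int_0^\vartheta|f_n|\le C\big(\vartheta^{a-1}+\varepsilon k^{1-a/2}\big).$$
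Letting $n\to\infty$ and then $\vartheta\to0$ proves the convergence in $L^1$.

Next,
$$k\sum_j\mathbb Eh^2(X_j)=\iint f_n(z)f_n(z')\frac{\nu_n(z\vee z')}{\{\nu_n(z)\nu_n(z')\}^{1/2}}\,dz\,dz'.$$
The fraction lies in $[0,1]$ and converges pointwise. After the change of variables $s=e^{-z/\gamma}$, the limit is
$$\gamma^2\int_0^1\!\!\int_0^1\frac{\phi'(s)\phi'(s')}{s\vee s'}\,ds\,ds'=2\gamma^2\int_0^1\frac{\phi'(s)\phi(s)}s\,ds=\gamma^2\int_0^1\frac{\phi^2(s)}{s^2}\,ds=\gamma^2\mathcal{AV}.$$
This proves the upper bound on $k\sigma_n^2$.

The quantity $k\sum_j(\mathbb Eh(X_j))^2$ is given by the same double integral, with numerator $k^{-1}\sum_jS_j(y_k+z)S_j(y_k+z')$. This numerator is at most $\max_j\pi_j\cdot\nu_n(z\vee z')$. The integral therefore tends to zero when $\max_j\pi_j\to0$. ∎

**Proof of Theorem 3** − Let $T_1,\dots,T_m$ be independent standard exponential variables. Denote by $N^0$ and $\hat\gamma_n^0$ their counting function and their estimator. By Rényi's representation, the variables $F_i=i(T_{(i)}-T_{(i+1)})$, $i\le m$, with $T_{(m+1)}=0$, are independent standard exponentials. Thus $\hat\gamma_n^0=\sum_iw_iF_i$.

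Put $\kappa=\lambda^{-a}/\Gamma(a)$ and $u=\log(m/k)$. Let $\zeta,\zeta'$ be standard Gaussian and $T$ standard exponential, all independent. In each case we exhibit a non-degenerate limit that is not Gaussian, by Cramér's decomposition theorem. The convergence of types theorem then excludes a Gaussian limit under any other normalization.

*(i)* Let $k'=k$ if $a>1$ and $k'=k+1$ if $a=1$, so that $\Phi(k')=0$ and $\Phi(k'-1)\sim\kappa k^{1-a}$. With $A=2\log m$, take
$$X_j=T_j+A\ \ (j<k'),\qquad X_{k'}=T_{k'},\qquad X_j=T_j-A\ \ (j>k').$$
With probability at least $1-1/m$, all the $T_j$ are smaller than $A$, and the three groups are then ordered. Apply Rényi's representation to the first group. On the above event,
$$\hat\gamma_n=\sum_{i<k'}w_iF_i'+\Phi(k'-1)(A-T_{k'}),$$
where the $F_i'$ are independent standard exponentials, independent of $T_{k'}$. By (9),
$$k^{a-1}\{\hat\gamma_n-1-\Phi(k'-1)A\}\xrightarrow{d}\mathbb I\{a=3/2\}\,\mathcal{AV}^{1/2}\zeta'-\kappa T.$$

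*(ii)* We place a gap at the threshold, as in Stigler's analysis of the trimmed mean [14]. Take $X_j=T_j+\varepsilon\mathbb I\{T_j>u\}$. The assertions on **(P)**, **(R)** and $\omega_n$ follow from $Q_j(\alpha)=-\log\alpha+\varepsilon\mathbb I\{\alpha\le k/m\}$. By (2),
$$\hat\gamma_n=\hat\gamma_n^0+\varepsilon\,\Phi(N^0(u)).$$
Since $N^0(u)$ is binomial with parameters $m$ and $k/m$, the variable $\zeta_n=k^{-1/2}(k-N^0(u))$ converges in distribution to $\zeta$.

The event $\{\zeta_n>x\}$ equals $\{T_{(i)}\le u\}$ with $i=\lceil k-xk^{1/2}\rceil$. It depends only on the $F_l$ with $l\ge i$, and these contribute $O(k^{-3/2})$ to the variance of $\hat\gamma_n^0$. Hence $\zeta_n$ and $k^{1/2}(\hat\gamma_n^0-1)$ are asymptotically independent. As $\phi(s)\sim\kappa(1-s)^{a-1}$ when $s\uparrow1$,
$$k^{1/2}(\hat\gamma_n-1)\xrightarrow{d}\mathcal{AV}^{1/2}\zeta'+\theta\kappa\,\zeta^{a-1}\mathbb I\{\zeta>0\}.$$

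*(iii)* Take $X_j=T_j+\min\{(T_j-u)_+,k^{-1/2}\}$. The local index is 1 or 2, and **(R)** holds. By (2),
$$\hat\gamma_n=\hat\gamma_n^0+\int_u^{u+k^{-1/2}}\Phi(N^0(y))\,dy.$$
Uniformly on the interval of integration, $\Phi(N^0(y))=(\kappa+o_P(1))\,\mathbb I\{y\ge T_{(k+1)}\}$. Moreover, $k^{1/2}(T_{(k+1)}-u)$ is independent of $\hat\gamma_n^0$ and converges in distribution to $\zeta$. Therefore
$$k^{1/2}(\hat\gamma_n-1)\xrightarrow{d}\mathcal{AV}^{1/2}\zeta'+\kappa\min\{(1-\zeta)_+,1\}.\qquad∎$$

**Proof of Proposition 1** − *(i)* We may assume that $\hat\gamma_n=\sum_iw_iF_i$. Let $\chi$ be the characteristic function of $(\hat\gamma_n-u)/s$, let $d$ be its distance $d_W$, and put $z_i=w_i/s$. Then $|\chi(r)-e^{-r^2/2}|\le2|r|d$.

We may assume that $d$ is below a small absolute constant, so that $\prod_i(1+z_i^2)=|\chi(1)|^{-2}\in[2,3]$. This forces $\sum_iz_i^2\asymp1$. By Lemma 2, $s\asymp k^{-1/2}$ and $\sum_iz_i^3\asymp k^{-1/2}$. An argument of $\chi(2)/\chi(1)^2$ is
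$$\sum_i(\arctan2z_i-2\arctan z_i)\sim-2\sum_iz_i^3.$$
This argument must be $O(d)$, so $d\ge ck^{-1/2}$.

*(ii)* Take $X_j=T_j+\log k$ for $j<k$, and $X_j=T_j$ for $j=k,k+1$. For $0\le y<\log k$, the variable $N(y)-(k-1)$ is binomial with parameters $2$ and $e^{-y}$. Hence
$$\mathbb E\Phi(N(y))-\Phi(\nu(y))=\Phi(k-1)\min(e^{-y},1-e^{-y})^2.$$
On $y\ge\log k$, deleting the last two observations changes the integrals of $\mathbb E\Phi(N)$ and $\Phi(\nu)$ by $O(1/k)$. The resulting integrals are $1$ and $\int_0^{k-1}\Phi(u)\,du/u$. They differ by $O(k^{-1}\log^ak)$, by (10) and (11). Consequently $\mathbb E\hat\gamma_n-\mu_n\ge ck^{1-a}$.

The exponential distribution satisfies the Poincaré inequality $\operatorname{Var}f(T)\le4\mathbb Ef'(T)^2$. Since $\phi'\in L^2(0,1)$ for $a>3/2$, we get $\sigma_n^2\le4\int\Phi'(u)^2du\le C/k$. It remains to use $d_W(U)\ge|\mathbb EU|$. ∎

**Proof of Corollary 1** − We first reduce to **(P)**. Choose $\alpha_0<1/2$ such that $|\Delta(1/\alpha,t)|\le\gamma/2$ for $\alpha\le\alpha_0$. Let $Q_0=\log q(\cdot,t)$ on $(0,\alpha_0]$, and $Q_0(\alpha)=Q_0(\alpha_0)-\gamma\log(\alpha/\alpha_0)$ for $\alpha>\alpha_0$. Let $\alpha^\circ$ be the point of $[2m^{-1-\delta},\alpha_0]$ nearest to $\alpha$, and set
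$$\tilde Q_j(\alpha)=Q_0(\alpha)+Q_j(\alpha^\circ)-Q_0(\alpha^\circ).$$
These functions are non-increasing and lie within $\omega_n$ of $Q_0$. They satisfy **(P)** with $\gamma_-=\gamma/2$, $\gamma_+=3\gamma/2$ and $\varepsilon=2\omega_n$.

With probability tending to one, all the $V_j$ exceed $2m^{-1-\delta}$ and at least $k+1$ of them are below $\alpha_0/2$. On this event, $Q_j(V_j)=\tilde Q_j(V_j)$ whenever $V_j\le\alpha_0$. The other values in both samples are at most $Q_0(\alpha_0)+\omega_n$, which is smaller than $Q_0(\alpha_0/2)-\omega_n$ for large $n$. The two samples thus share their $k+1$ largest values, and we may replace $Q_j$ by $\tilde Q_j$.

Let $\nu_0(y)=m\,\mathbb P(Q_0(V_1)>y)$. By a change of variables and (10),
$$\mu_n^0:=\int\Phi(\nu_0(y))\,dy=\int\Phi(u)\{\gamma+\Delta(m/u,t)\}\frac{du}u=\gamma+\int_0^1p(s)\Delta\Big(\frac m{ks},t\Big)ds+O(k^{-1}\log^ak).$$

Suppose $a>1$. We have $\nu_0(y+\omega_n)\le mS_j(y)\le\nu_0(y-\omega_n)$, and so $|y_k-Q_0(k/m)|\le\omega_n$. Regular variation gives $\max_j\pi_j=O(k/m)$ and **(R)**. Theorem 2 therefore applies, and we take $\mu_n^*=\mu_n$. By Fubini's theorem,
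$$\mu_n=\int_0^k\Phi'(u)\inf\{y:\nu(y)\le u\}\,du,$$
and likewise for $\mu_n^0$. Hence $|\mu_n-\mu_n^0|\le\omega_n\int|\Phi'|\le C\omega_n$.

Suppose now $a=1$, and take $\mu_n^*=\mu_n^0$. Replacing every $\tilde Q_j$ by $Q_0$ moves each order statistic by at most $\omega_n$. It thus changes $\hat\gamma_n$ by at most $\omega_n\int|\Phi'|=o(k^{-1/2})$. Let $M(u)=\#\{j:mV_j<u\}$. With probability tending to one, $M(2k)>k$, and the new estimator satisfies
$$\hat\gamma_n-\mu_n^0=\int_0^{2k}\{\Phi(M(u))-\Phi(u)\}\{\gamma+\Delta(m/u,t)\}\frac{du}u.$$
The variable $M(u)$ has mean $u$ and variance at most $u$, and
$$|\Phi(M(u))-\Phi(u)|\le C|M(u)-u|/k+C\,\mathbb I\{|M(u)-u|\ge|u-k|-1\}.$$
By Chebyshev's inequality, $\int_0^{2k}\mathbb E|\Phi(M(u))-\Phi(u)|\,du/u=O(k^{-1/2})$. The term containing $\Delta$ is therefore $o_P(k^{-1/2})$. By Rényi's representation and (10), the other term equals $\gamma\sum_iw_i(F_i-1)+o_P(k^{-1/2})$. We conclude with (9). ∎

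**Proof of Corollary 2** − Fix $z\ge0$. For large $n$ and $y\ge y_k-z$, (6) gives $S_j(y)\le e^{z/\gamma_-}\bar\pi\le\bar\pi^{1/2}$. On this range, almost everywhere,
$$(\gamma+\Omega_n)^{-1}\le-S_j'/S_j\le(\gamma-\Omega_n)^{-1}.$$
The same bounds hold for $-\nu'/\nu$. Since $\nu(y_k)=k$, condition **(R)** follows and Theorem 2 applies. The change of variables $u=\nu(y)$ shows that $\mu_n$ lies between the two numbers $(\gamma\pm\Omega_n)\int\Phi(u)\,du/u$. The result follows from (10). ∎

### 6.3 Proofs of auxiliary results

**Proof of Lemma 1** − Note that $Q_j(\alpha)>y$ if $\alpha<S_j(y)$, and $Q_j(\alpha)\le y$ if $\alpha>S_j(y)$. The lower bound in **(P)** implies $S_j>0$.

Inequality (6) is trivial if $S_j(z)=S_j(y)$. Otherwise, apply the lower bound in **(P)** with $S_j(z)<\beta<\alpha<S_j(y)$, and let $\beta\downarrow S_j(z)$ and $\alpha\uparrow S_j(y)$. Inequality (7) is trivial if $G_j(y)=0$. Otherwise, apply the upper bound with $\beta\uparrow S_j(z)$ and $\alpha\downarrow S_j(y)$.

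Let $2\varepsilon<\vartheta\le2\bar\varepsilon+1$. By (7),
$$S_j(y)-S_j(y+\vartheta)=S_j(y)G_j(y+\vartheta)-S_j(y+\vartheta)G_j(y)\ge\big(1-e^{-\vartheta/(2\gamma_+)}\big)S_j(y)G_j(y).$$
Hence $v(y)\le C\{\nu(y)-\nu(y+\vartheta)\}/\vartheta$. The set $I$ is an interval. If $y'<y''$ and $[y',y''+\vartheta]\subset I$, then
$$\int_{y'}^{y''}v\le\frac C\vartheta\Big(\int_{y'}^{y'+\vartheta}\nu-\int_{y''}^{y''+\vartheta}\nu\Big)\le C|J|.$$
Such intervals $[y',y'']$ exhaust $I$ up to a set of length at most $\vartheta$. Letting $\vartheta\downarrow2\varepsilon$ gives (8). ∎

**Proof of Lemma 2** − The density $p$ is monotone or unimodal, and $p(s)\le C\log^{a-1}(e/s)$. The Riemann sums of $p^r$ thus have error $O(k^{-1}\log^{r(a-1)}k)$. This gives $\theta_k=1+O(k^{-1}\log^{a-1}k)$ and the equivalents for $\sum_iw_i^r$. Lyapunov's theorem then gives (9). Since $\phi$ is bounded and monotone or unimodal, $\int|\Phi'|\le C$.

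For $u\in[i,i+1]$ with $1\le i<k$, we have $|\Phi(u)/\theta_k-\phi(u/k)|\le\int_{i/k}^{(i+1)/k}|\phi'|$. Dividing by $u$, integrating and summing over $i$ gives at most
$$\frac2k\int_{1/k}^1|\phi'(s)|\frac{ds}s=O(k^{-1}\log^ak).$$
The intervals $[0,1]$ and $[k,k+1]$, and the factor $\theta_k$, contribute $O(k^{-1}\log^{a-1}k)$ to (10). ∎

**Proof of Lemma 3** − Differentiating $\phi$ gives the following bounds. On $[1/8,1)$,
$$|\phi^{(r)}(s)|\le C(1-s)^{b-1-r},\qquad r=0,1,2.$$
On $(0,7/8]$,
$$|\phi'(s)|\le Cs^{1/\lambda-1}\log^{a-1}(e/s),\qquad|\phi''(s)|\le\begin{cases}Cs^{\eta-1},&\lambda<1,\\ Cs^{-1}\log^{(a-2)_+}(e/s),&\lambda=1.\end{cases}$$
Since $\Phi'(u)=\theta_k\int_{i/k}^{(i+1)/k}\phi'$ for $u<k$, inequalities (11) and (12) follow.

As $\Phi$ is affine on $[i,i+1]$, the left-hand side of (13) is $|\mathcal T|$, where
$$\mathcal T=\Phi(l)-\Phi(i)-\Phi'(i)(l-i).$$
It vanishes for $l=i$ and $l=i+1$. For other $l$, we have $(l-i)^2\le2(l-i)(l-i-1)$. It is thus enough to prove $|\mathcal T|\le CK(u)(l-i)^2$.

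*a) $u\le k/2$.* For $1\le j\le3k/4$, the second difference $d_j=\Phi(j+1)-2\Phi(j)+\Phi(j-1)$ satisfies
$$|d_j|=\theta_kk^{-2}\Big|\int_{-1}^1(1-|x|)\,\phi''\Big(\frac{j+x}k\Big)dx\Big|\le CB_kk^{-1-\eta}j^{\eta-1}.$$
If $i<l\le3k/4$, then $\mathcal T=\sum_{j=i+1}^{l-1}(l-j)d_j$, and we use $j^{\eta-1}\le(i+1)^{\eta-1}$. If $l<i$, then $\mathcal T=\sum_{j=l+1}^i(j-l)d_j$, and we use $(j-l)j^{\eta-1}\le(i-l)i^{\eta-1}$. If $l>3k/4$, then $l-i\ge k/4$, and (11) and (12) give
$$|\mathcal T|/(l-i)^2\le Ck^{-2}(k/(1+i))^{1/4}\le CK(u).$$

*b) $k/2<u\le2k$.* Let $D=1+|k-i|$. If $|l-i|\ge D/8$, then (11), (12) and $b\le3$ give
$$|\mathcal T|\le Ck^{1-b}\big\{|l-i|^{b-1}+D^{b-2}|l-i|\big\}\le Ck^{1-b}D^{b-3}(l-i)^2.$$
If $1\le|l-i|<D/8$, then $l$, $i$ and $i+1$ exceed $k/4$. They lie on the same side of $k$, at distance at least $3D/4$ from it. If they are above $k$, then $\mathcal T=0$. If they are below, Taylor's formula gives $|\mathcal T|\le Ck^{-2}(D/k)^{b-3}(l-i)^2$.

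*c) $u>2k$.* Then $\mathcal T=\Phi(l)$ is bounded, and it vanishes unless $i-l\ge i/2$. ∎

**Proof of Lemma 4** − Write $X=X_j$, let $M$ be a median of $X$, and put $H=\bar\varepsilon+\gamma_+\log4$. By (7),

$$\mathbb P(X>y+H)\le\tfrac12\mathbb P(X>y)\quad(y\ge M),\qquad\mathbb P(X<y-H)\le\tfrac12\mathbb P(X<y)\quad(y\le M).\tag{17}$$

In particular, $\mathbb E|X-M|\le2H$. Let $g=|f-\mathbb Ef(X)|$ and $B=\Lambda H$, where we may assume $\Lambda>0$. Then $g$ is $\Lambda$-Lipschitz and $g(M)\le2B$.

Fix $x\ge2B$ and let $y^*=\inf\{y>M:g(y)>x+B\}$. If $y^*$ is finite, then $y^*\ge M+H$ and $x<g\le x+B$ on $(y^*-H,y^*]$. By (17),
$$\mathbb P(X>M,\ g(X)>x+B)\le\mathbb P(X>y^*)\le\mathbb P(y^*-H<X\le y^*)\le\mathbb P(X>M,\ x<g(X)\le x+B).$$
If $y^*$ is infinite, the first probability is zero. The same argument applies on $\{X<M\}$. Adding the two inequalities gives $\mathbb P(g(X)>x+B)\le\frac12\mathbb P(g(X)>x)$.

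By iteration and Chebyshev's inequality, $\mathbb P(g(X)>(2+l)B)\le2^{-l}\,\mathbb Eg^2(X)/(4B^2)$ for all integers $l\ge0$. Finally,
$$\mathbb Eg^3(X)\le2B\,\mathbb Eg^2(X)+\sum_{l\ge0}(3+l)^3B^3\,\mathbb P(g(X)>(2+l)B)\le CB\,\mathbb Eg^2(X).\qquad∎$$
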